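# Non-linear Embeddings Followed by Linear Recurrences: A Width Threshold and Sharp Conditioning Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal linear RNN can store a sequence of $L$ real tokens without loss, which makes it universal when followed by an MLP. However, recovering the tokens is exponentially ill-conditioned if the eigenvalues are real or have small phases. This is a standard argument for complex eigenvalues, and it assumes a linear token embedding. We determine how much of it survives when the embedding is any continuous tokenwise map of width $H$, the number of states is unrestricted, and tokens must be recovered to accuracy $\epsilon$. For phases at most $\theta$ there is a threshold. If $H<1/(6\theta)$, the condition number is always exponential in $L$. A suitable embedding of width $O(\theta^{-1}\log(1/\theta))$, independent of $L$ and $\epsilon$, makes it polynomial in $L/\epsilon$. For real eigenvalues, fixed $\epsilon$, and embeddings with $D$ affine pieces, the logarithm of the best condition number is $\Theta\big((L/D)\log 2D+\sqrt L\big)$.

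## 1 Introduction

State-space models such as S4 (Gu et al., 2022) and the LRU (Orvieto et al., 2023) alternate diagonal linear recurrences with tokenwise non-linear maps. Orvieto et al. (2024) proved universality for a single block made of a linear embedding, a recurrence and an MLP. In their proof the state is a Vandermonde matrix applied to the input, and the MLP inverts this matrix before computing the target. Their bound therefore involves the state magnitude times the norm of the inverse. This product is small for roots of unity and exponential for real eigenvalues, and they conclude that real recurrences lose information inherently.

The width of the embedding plays no part in that conclusion, because linear copies of a token all carry the same signal. Inside a deep model, however, a recurrence is preceded by non-linear maps. Successful initializations can also be far from the roots of unity: the LRU uses a narrow range of phases on its longest task. We ask how far the conditioning can be improved by changing only the embedding.

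**Results on conditioning.** Exponential lower bounds are known for Vandermonde matrices with real nodes (Gautschi & Inglese, 1987), and precise rates are known for equispaced nodes on an arc (Barnett, 2022; Shah & Urschel, 2026). Ran-Milo et al. (2024) showed that a real diagonal model needs exponential dimension or exponential weights to implement a delay. François et al. (2025) constructed near-optimal delay filters with small phases, which reproduce the input only in the corresponding frequency band. In all these works the state is linear in the input. For *binary* tokens, bounds on polynomials with restricted coefficients give much better separation (Borwein & Erdélyi, 1997; Borwein et al., 1999). A continuous embedding cannot round real tokens to a finite set, and our results measure the cost of this fact.

**Contributions.**

1. In §3.1, we prove two lower bounds that hold for any number of states. The first covers every continuous embedding of a given width. The second covers every embedding with a given number of affine pieces.
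2. In §3.2, we construct an embedding from staggered staircases. It gives the exact order of the logarithm of the condition number for real eigenvalues, as a function of the number of pieces.
3. In §3.3, we prove our main result: on an arbitrarily short arc around $1$, an embedding of constant width gives polynomial conditioning. Its width is optimal up to a factor $O(\log(1/\theta))$.

The appendix contains the sources of our techniques and the proofs of two lemmas.

## 2 Preliminaries

We index tokens by their lag, so an input is $v=(v_0,\dots,v_{L-1})\in[0,1]^L$ with $v_0$ the most recent token. Logarithms are natural, and $c,C>0$ are absolute constants.

**Definition 1 (Encoder).** An encoder of *width* $H$ consists of a continuous embedding $e:[0,1]\to\mathbb R^H$, a diagonal matrix $\Lambda\in\mathbb C^{N\times N}$, and $B\in\mathbb C^{N\times H}$. Starting from $0$, it reads a token $t$ by the update $x\leftarrow\Lambda x+Be(t)$. Its final state is
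$$x(v)=\sum_{j=0}^{L-1}\Lambda^j\beta(v_j),\qquad \beta:=Be.$$
The coordinates of $e$ are its *channels*. We write $r$ for the largest Euclidean norm of a state reachable in at most $L$ steps. In particular, $\|\beta(t)\|\le r$ for all $t$.

We restrict the eigenvalues to the sector
$$\mathbb S_\theta=\{\rho e^{\mathrm i\omega}:\ -1\le\rho\le1,\ |\omega|\le\theta\},\qquad 0\le\theta\le\tfrac12 .$$
The real case is $\mathbb S_0=[-1,1]$.

**Definition 2 (Condition number at accuracy $\epsilon$).**
$$\kappa_\epsilon=\frac{r}{\min\{\|x(u)-x(v)\|:\ \|u-v\|_\infty\ge\epsilon\}},$$
with $\kappa_\epsilon=\infty$ if the minimum is zero. Always $\kappa_\epsilon\ge1/2$.

**Relation to universality.** This is the non-linear counterpart of the product $r\|\Omega_L\|_2$ in Orvieto et al. (2024). If every token can be read to accuracy $\epsilon/4$ by a $G$-Lipschitz head, then $rG\ge\epsilon\kappa_\epsilon/2$.

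Conversely, the separation in Definition 2 holds at every time $k\le L$, since two shorter inputs can be padded with common older tokens. Let $x_k(v)$ be the state at time $k$ with a counter of value $kr$ appended. Let $T_k:[0,1]^k\to[0,1]$ be $1$-Lipschitz in the maximum norm. Then the single head
$$x\mapsto\min_{k,v}\big\{T_k(v)+(2\kappa_\epsilon/r)\|x-x_k(v)\|\big\}$$
is $(2\kappa_\epsilon/r)$-Lipschitz and approximates every $T_k$ within $\epsilon$.

**Difference polynomials.** Given inputs $u,v$ and a function $f$ of one token, the *difference sequence* of $f$ is $\Delta_j=f(u_j)-f(v_j)$. Its *difference polynomial* is $\sum_j\Delta_j\lambda^j$. We use three classical facts about polynomials.

**Lemma 1 (Choice of eigenvalues).** Let $E$ be an infinite compact subset of the closed unit disk, and let all channels be bounded by $b$ in modulus. There are $\Lambda,B$ with eigenvalues in $E$, $N=HL$ and $r\le bL\sqrt{HL}$, such that $\|x(u)-x(v)\|\ge\eta/L$ for all $u,v$. Here $\eta$ is the largest modulus on $E$ of any channel's difference polynomial.

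*Proof.* Choose $L$ points of $E$ maximizing the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on $E$. Hence a polynomial of degree below $L$ attains at least $1/L$ of its maximum modulus at one of the points. Use one state, with input weight $1$, for each pair of a channel and a point. ∎

**Lemma 2 (Sparse polynomials).** If $p$ has degree below $L$ and at most $m$ terms, $1\le m\le L$, then each coefficient has modulus at most $\sqrt{2L}\,(4eL/m)^m\max_{[0,1]}|p|$.

*Proof.* By Müntz's formula (Borwein & Erdélyi, 1995, §4.2), the $L^2[0,1]$ distance from $\lambda^j$ to the span of $\{\lambda^i:i\in S\}$ is $(2j+1)^{-1/2}\prod_{i\in S}|i-j|/(i+j+1)$. The $k$-th nearest other exponent has $|i-j|\ge k/2$. So the product is at least $m!/(4L)^m$. ∎

**Theorem 1 (Borwein, Erdélyi & Kós, 1999).** Let $d\ge2$.

(i) Some non-zero polynomial of degree at most $d$ with coefficients in $\{-1,0,1\}$ has $\max_{[0,1]}|p|\le e^{-c\sqrt d}$.

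(ii) Suppose $p$ has degree at most $d$, coefficients of modulus at most $1$, and first non-zero coefficient of modulus at least $\delta\ge e^{(1-d)/2}$. Then $\max_{[0,1]}|p|\ge\exp\big(-C\sqrt{d(1+\log(1/\delta))}\big)$.

## 3 Conditioning Results

**Theorem 2 (Width threshold).** Let $0<\theta\le\frac12$, $0<\epsilon\le\frac12$ and $L\ge8$.

(a) Every encoder of width $H$ with eigenvalues in $\mathbb S_\theta$ satisfies
$$\kappa_\epsilon\ \ge\ L^{-1}\exp\big((1/H-6\theta)\lfloor L/8\rfloor\big).$$
This also holds for $\theta=0$.

(b) There is an encoder with eigenvalues on the arc $\{e^{\mathrm i\omega}:|\omega|\le\theta\}$ and
$$H\le C\theta^{-1}\log(1/\theta),\qquad N=HL,\qquad \kappa_\epsilon\le(L/\epsilon)^{C\theta^{-6}}.$$
Its embedding is piecewise affine with $O(HL/\epsilon)$ pieces.

**Theorem 3 (Real eigenvalues).** Let $L\ge C$ and $e^{-L/4}\le\epsilon\le\frac12$, and consider encoders with eigenvalues in $[-1,1]$.

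(a) Over encoders of width at most $H$,
$$c\Big(\frac LH+\sqrt L\Big)\ \le\ \inf\log\kappa_\epsilon\ \le\ C\Big(\frac LH\log 2H+\sqrt{L\log(1/\epsilon)}\Big).$$

(b) Over encoders of any width whose embedding has at most $D$ affine pieces,
$$\inf\log\kappa_\epsilon=\Theta\Big(\frac LD\log 2D+\sqrt L\Big),$$
with constants depending only on $\epsilon$.

**Remark 1.** We add some comments on the statements.

- A continuous embedding with $D$ pieces is an affine map plus one hidden layer of $D-1$ ReLUs. The linear setting is $D=1$.
- Polynomial growth cannot be avoided. With independent uniform tokens in $\{0,1\}$, the variance of the final state gives $r^2\ge\frac14\sum_j\|\Lambda^j(\beta(1)-\beta(0))\|^2$. So $\kappa_\epsilon\ge\sqrt L/2$ for every encoder.
- The $\sqrt L$ term in the lower bounds is an immediate consequence of Theorem 1(i). The new content of Theorem 3 is the dependence on $H$ and $D$.

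### 3.1 Narrow or simple embeddings cannot help

Both arguments use inputs that vanish at odd lags. Put $M=\Lambda^2$. Each non-zero eigenvalue of $M$ has the form
$$\mu=e^\zeta,\qquad \zeta=-s+\mathrm i\omega,\qquad s\ge0,\quad|\omega|\le2\theta. \tag{1}$$

The first argument says that old tokens influence the state almost entirely through a few moments of each channel. Too few numbers cannot continuously separate the points of a cube.

*Proof of Theorem 2(a).* Let $\ell=\lfloor L/8\rfloor$ and $m=\lceil\ell/H\rceil-1$, so that $mH<\ell$. Place tokens $t_0,\dots,t_{\ell-1}$ at lags $2(3\ell+j)$, with zeros elsewhere. The map
$$t\mapsto\Big(\sum_{j<\ell}j^a\,e(t_j)\Big)_{0\le a<m}\in\mathbb R^{mH}$$
is continuous on the boundary of $[0,1]^\ell$. By the Borsuk–Ulam theorem, it takes the same value at some boundary points $t$ and $\mathbf 1-t$. The corresponding inputs satisfy $\|u-v\|_\infty=1$.

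For $\mu$ as in (1), write
$$\mu^{3\ell+j}=\mu^{3\ell}\sum_{a<m}\frac{(j\zeta)^a}{a!}+E_j(\mu),$$
and put $E_j(0)=0$. Let $\tau=s+2\theta\ge|\zeta|$. Since $\operatorname{Re}\zeta\le0$, Taylor's theorem gives
$$|E_j(\mu)|\le e^{-3\ell s}\frac{(\ell\tau)^m}{m!}=e^{6\theta\ell}\,3^{-m}\,e^{-3\ell\tau}\frac{(3\ell\tau)^m}{m!}\le e^{6\theta\ell-m}.$$
The polynomial parts cancel in $x(u)-x(v)$ because the moments agree. Therefore
$$\|x(u)-x(v)\|=\Big\|\sum_{j<\ell}E_j(M)\big(\beta(t_j)-\beta(1-t_j)\big)\Big\|\le2\ell r\,e^{6\theta\ell-m}.$$
Now use $m\ge\ell/H-1$ and $2e\ell\le L$. ∎

The second argument uses the sequences $(t,0,t,0,\dots)$ and $(0,t,0,t,\dots)$. After any embedding, their difference is a pure alternation. We raise $t$ from $0$ to near $1$ and lower it again, crossing one affine piece at a time.

**Proposition 1 (Few pieces).** If $e$ has at most $D$ affine pieces, the eigenvalues lie in $\mathbb S_\theta$, and $\epsilon\le\frac12$, then
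$$\kappa_\epsilon\ge\frac1{4D}\Big(\theta+\frac1{10D}\Big)^{-\lfloor L/(8D)\rfloor}.$$

*Proof.* Let $m=\lfloor L/(8D)\rfloor$. The claim is trivial for $m=0$, so assume $m\ge1$. Take knots $0=t_0<\dots<t_D=1$ between which $e$ is affine, and set $t_{2D-a}=t_a$. Let $\Phi$ be the distribution function of $\mathrm{Binomial}(m,\frac12)$. For $a=1,\dots,2D$, put $j_a=(2D+a-1)m$ and
$$\alpha_j=t_{a-1}+\Phi(j-j_a)(t_a-t_{a-1})\qquad(j_a\le j<j_a+m).$$
Put $\alpha_j=0$ for all other $j$.

Set $u_{2j}=\alpha_j$ for even $j$ and $v_{2j}=\alpha_j$ for odd $j$, with all other tokens zero. All lags used are below $8Dm\le L$. Also $\|u-v\|_\infty\ge\alpha_{j_D+m-1}\ge\frac12$.

Since $\beta$ is affine on each piece, for every $j$ we have
$$b_j:=\beta(\alpha_j)-\beta(0)=\sum_{a=1}^{2D}\Phi(j-j_a)\big(\beta(t_a)-\beta(t_{a-1})\big).$$
Moreover $x(u)-x(v)=\sum_j(-M)^jb_j$. Multiplying by $I+M$ replaces $b_j$ with $b_j-b_{j-1}$, so
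$$(I+M)\big(x(u)-x(v)\big)=\Big(\frac{I-M}2\Big)^m\sum_{a=1}^{2D}(-M)^{j_a}\big(\beta(t_a)-\beta(t_{a-1})\big).$$
For $\mu$ as in (1), $|1+\mu|\ge1$ and $|1-\mu|\le s+2\theta$. Since $j_a\ge2Dm$,
$$\|x(u)-x(v)\|\le4Dr\,\sup_{s\ge0}\big(e^{-2Ds}(s/2+\theta)\big)^m\le4Dr\Big(\theta+\frac1{4eD}\Big)^m.\qquad∎$$

*Proof of the lower bounds in Theorem 3.* Take the polynomial of Theorem 1(i) with $d=\lfloor(L-1)/2\rfloor$, and write its coefficients as $u_{2j}-v_{2j}$ with binary tokens. Then $x(u)-x(v)=p(M)(\beta(1)-\beta(0))$, so $\log\kappa_\epsilon\ge c\sqrt L$.

Averaging this bound with Theorem 2(a) proves the lower bound in (a). Averaging it with Proposition 1 proves the one in (b) for $D\le L/8$. In both cases the $O(\log L)$ losses are absorbed by $\sqrt L$. For $D>L/8$, the term $(L/D)\log2D$ is itself $O(\log L)$. ∎

### 3.2 Staggered staircases

**Main idea.** A continuous staircase rounds a token to an integer unless the token falls on a riser. We use $R$ staircases with disjoint risers. For any two inputs, one staircase has only $O(L/R)$ tokens on or near its risers. Its differences with the two neighbouring staircases vanish at all other tokens, so their difference polynomials are sparse. If the two states are close, Lemma 2 makes these polynomials negligible coefficient by coefficient. The staircase itself then has an almost integer difference polynomial, which cannot be small.

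Fix integers $R\ge3$ and $n\ge1$. For $y\in[0,n]$ with fractional part $\{y\}$, define
$$q_h(y)=\lfloor y\rfloor+\operatorname{clip}\big(R\{y\}-h+1\big),\qquad h=1,\dots,R,$$
where $\operatorname{clip}$ truncates to $[0,1]$. For $h<R$, put
$$p_h=q_h-q_{h+1},\qquad g_h(y)=\lfloor y\rfloor\,p_h(y).$$
These functions are continuous and affine between consecutive multiples of $1/R$. Each $q_h$ is non-decreasing, fixes the integers, and satisfies $q_h(y+1)=q_h(y)+1$.

Let $2\le h\le R-1$ and $s=R\{y\}-h+1$. Then $p_h(y)>0$ exactly when $0<s<2$, and $p_{h-1}(y)>0$ exactly when $-1<s<1$. Otherwise they vanish. We say that $y$ *touches* $h$ if either is positive. Each $y$ touches at most three indices. Both are positive exactly when $q_h(y)\notin\mathbb Z$, and in that case
$$p_h(y)=\{q_h(y)\},\qquad p_{h-1}(y)=1-\{q_h(y)\}. \tag{2}$$

**Lemma 3 (Rounding).** Suppose that each of $p_{h-1}$ and $p_h$ differs by at most $\eta$ between $y$ and $y'$.

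(i) The difference $q_h(y)-q_h(y')$ is within $\eta$ of an integer.

(ii) Suppose also that $|g_h(y)-g_h(y')|\le\eta$. Then either $q_h(y)$ and $q_h(y')$ are both within $(n+1)\eta$ of integers, or $|q_h(y)-q_h(y')|\le\eta$.

*Proof.* (i) If both values are integers there is nothing to prove. If neither is, use (2). If only $q_h(y')$ is an integer, then $p_{h-1}$ or $p_h$ vanishes at $y'$ and is at most $\eta$ at $y$, so (2) applies again.

(ii) Suppose $q_h(y)$ is farther than $(n+1)\eta$ from $\mathbb Z$. By (2), both $p_{h-1}(y)$ and $p_h(y)$ exceed $(n+1)\eta$. So both functions are positive at $y'$, and (2) holds there too. Moreover,
$$\big|\lfloor y\rfloor-\lfloor y'\rfloor\big|\,p_h(y)\le|g_h(y)-g_h(y')|+n|p_h(y)-p_h(y')|\le(n+1)\eta<p_h(y).$$
The integer parts therefore agree, and (2) gives the claim. ∎

*Proof of the upper bounds in Theorem 3.* Let $8\le R\le L$ and $n=\lceil1/\epsilon\rceil$. Take
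$$e(t)=(q_1(nt),\dots,q_R(nt)),$$
which has width $R$ and $nR$ pieces. Let $\|u-v\|_\infty\ge\epsilon$, and let $\eta$ be as in Lemma 1 with $E=[0,1]$.

Some $h\in\{2,\dots,R-1\}$ is touched by at most $6L/(R-2)\le8L/R$ of the $2L$ numbers $nu_j,nv_j$. The difference polynomials of $p_{h-1}$ and $p_h$ thus have at most $m=\lceil8L/R\rceil$ terms. They are bounded by $2\eta$ on $[0,1]$. By Lemma 2, their coefficients are bounded by
$$\eta'=2\sqrt{2L}\,(2R)^{9L/R}\,\eta.$$

Round the coefficients of the difference polynomial of $q_h$ to the nearest integers. By Lemma 3(i), the result is bounded by $\eta+L\eta'$ on $[0,1]$. Its coefficients have modulus at most $n$. It is non-zero, because $|nu_j-nv_j|\ge1$ for some $j$. Applying Theorem 1(ii) after dividing by $n$ gives
$$\eta+L\eta'\ge\exp\big(-C\sqrt{L\log(1/\epsilon)}\big).$$
Lemma 1 now yields
$$\log\kappa_\epsilon\le C\big((L/R)\log2R+\sqrt{L\log(1/\epsilon)}\big).$$

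Take $R=\min(H,L)$ for (a) and $R=\min(\lfloor D/n\rfloor,L)$ for (b). If this $R$ is below $8$, use $e(t)=t$ instead. Lemmas 1 and 2, with $m=L$, then give $\log\kappa_\epsilon\le CL$, which suffices. ∎

### 3.3 Constant width suffices on a short arc

The preceding argument uses one staircase for the whole sequence and loses a factor exponential in $L/R$. On an arc we can avoid this loss by working in a window of $O_\theta(\log(L/\epsilon))$ lags. The proof has three steps.

- **Step 1.** We find a threshold that no token comes close to, and centre the window at the first lag where the two inputs lie on opposite sides of it.
- **Step 2.** We find a staircase for which the window contains an essentially discrete pattern.
- **Step 3.** We show that randomly labelling the steps of the staircase exposes every such pattern.

**Filters.** A *filter* is a finitely supported real sequence $w$ on $\mathbb Z$. Put $\hat w(\omega)=\sum_jw_je^{\mathrm ij\omega}$ and
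$$\operatorname{size}(w)=\max_\omega|\hat w(\omega)|,\qquad\operatorname{leak}(w)=\max_{\theta\le|\omega|\le\pi}|\hat w(\omega)|.$$
Both are invariant under translation, and $|w_j|\le\operatorname{size}(w)$. For any finitely supported $\Delta$, Parseval's identity gives
$$|\langle w,\Delta\rangle|\le\operatorname{size}(w)\max_{|\omega|\le\theta}|\hat\Delta(\omega)|+\operatorname{leak}(w)\,\|\Delta\|_1. \tag{3}$$

**Lemma 4 (Two filters).** Let $A=\lceil20\,\theta^{-1}\log(18/\theta)\rceil$.

(i) *Isolator.* Let $W\ge10^6\theta^{-2}$ be an integer, $j\in\mathbb Z$, and $S\subset\mathbb Z\setminus\{j\}$ with $|S|\le W/A$. There is a filter supported in $[j-W,j+W]$ that equals $1$ at $j$ and vanishes on $S$, with size at most $e^{\theta W/10}$ and leak at most $e^{-\theta W/20}$.

(ii) *Predictor of order $k\ge1$.* There is a filter supported in $[0,2k]$ with $w_0=w_{2k}=1$, size at most $2e^{\theta k}$, and leak at most $2e^{-\theta^2k/4}$.

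The proof is in Appendix B. We now fix
$$R=30A+2,\qquad n=\lceil4L/\epsilon\rceil,\qquad K=\lceil28\,\theta^{-2}\log n\rceil,$$
$$\gamma=e^{-301AK},\qquad W=\lceil6020\,\theta^{-2}AK\rceil,\qquad J=[-2W,2W]\cap\mathbb Z.$$
A *test* is a filter supported in $J$ with size at most $e^W$ and leak at most $\gamma^2$. We have $e^{-\theta^2W/10}\le\gamma^2$ and $\theta\le\frac12$. So isolators with parameter $W$ centred in $[-W,W]$ are tests, as is the predictor of order $W$ translated to $[-2W,0]$.

**Patterns.** Call $0,\dots,n$ *letters*, and let $\mathbf 1_a$ be the basis vector of letter $a$. A *pattern* is a sequence $z=(z_j)_{j\in J}$ with each $z_j$ of the form $\mathbf 1_a-\mathbf 1_b$, possibly zero. For a function $f$ on letters, let $f[z]$ be the sequence with entries $\langle f,z_j\rangle=f(a)-f(b)$. Write $\mathrm{id}(a)=a$, $Q(a)=a^2$, and $\chi_d(a)=\mathbf 1[a>d]$.

- A pattern is *predictable* if $|\langle w,f[z]\rangle|<\frac12$ for $f\in\{\mathrm{id},Q\}$ and every translate $w$ of the order-$K$ predictor supported in $J$.
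- A pattern has an *onset* if, for some $d$, the sequence $\chi_d[z]$ vanishes at all negative indices and is non-zero at $0$.

**Lemma 5 (Random labels).** There is $F:\{0,\dots,n\}\to[0,1]$ such that every predictable pattern with an onset satisfies $|\langle w,F[z]\rangle|>\gamma$ for some test $w$.

The proof, also in Appendix B, is a union bound. Predictable patterns are determined by $2K$ consecutive entries. Those with many distinct letters are more numerous, but they impose proportionally many independent conditions on $F$.

*Proof of Theorem 2(b).* Extend $Q$ and $F$ to $[0,n]$ by linear interpolation. Then $\mathrm{id}$, $Q$ and $F$ are all $2n$-Lipschitz. As functions of $y=nt$, take the channels
$$q_h,\quad Q\circ q_h,\quad F\circ q_h\quad(1\le h\le R),\qquad\qquad g_h\quad(1\le h<R).$$
The width is $H=4R-1$, there are $nR$ pieces, and all values lie in $[0,n^2]$. Every difference sequence used below therefore has $\ell^1$ norm at most $Ln^2\le n^3$.

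Let $\|u-v\|_\infty\ge\epsilon$. We show that some channel's difference polynomial exceeds $e^{-9W}$ in modulus on the arc. Lemma 1 then gives $\log\kappa_\epsilon=O(W)=O(\theta^{-6}\log(L/\epsilon))$.

Suppose that none does. Put $y_j=nu_j$ and $y_j'=nv_j$, extended by zero to all $j\in\mathbb Z$.

**Step 1: locating an onset.** Some pair $y_j,y'_j$ is at distance at least $4L$. The $2L$ scaled tokens cut the interval between them into fewer than $2L$ open gaps. One gap is longer than $2$, so it contains $[d,d+1]$ for some integer $d$. The sequence
$$\sigma_j=\mathbf 1[y_j>d]-\mathbf 1[y_j'>d]$$
is finitely supported and non-zero. Translate all indices so that its first non-zero entry is $\sigma_0$. This does not change the moduli of Fourier transforms.

**Step 2: extracting a pattern.** Let $W'=\lceil60W/\theta\rceil$. There are at most $10W'$ numbers $y_j,y_j'$ with $|j|\le2W'$. So for some $h\in\{2,\dots,R-1\}$, the set
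$$S=\{j:\ |j|\le2W',\ y_j\text{ or }y_j'\text{ touches }h\}$$
has at most $30W'/(R-2)=W'/A$ elements.

The difference sequences of $p_{h-1}$, $p_h$ and $g_h$ vanish on $[-2W',2W']\setminus S$. Their transforms are bounded by $2e^{-9W}$ on the arc. For $j\in J$, take the isolator with parameter $W'$ that is centred at $j$ and vanishes on $S\setminus\{j\}$. Its inner product with each of the three sequences is exactly the $j$-th entry. By (3), these entries are bounded by
$$2e^{\theta W'/10}e^{-9W}+n^3e^{-\theta W'/20}\le2n^3e^{-3W}=:\eta'.$$

We can therefore apply Lemma 3(ii) at each $j\in J$. If $q_h(y_j)$ and $q_h(y_j')$ are within $(n+1)\eta'$ of integers $a$ and $b$, set $z_j=\mathbf 1_a-\mathbf 1_b$. Otherwise they are within $\eta'$ of each other, and we set $z_j=0$. In both cases, for $f\in\{\mathrm{id},Q,F\}$,
$$\big|f(q_h(y_j))-f(q_h(y'_j))-f[z]_j\big|\le4n(n+1)\eta'. \tag{4}$$

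Every scaled token lies either below $d$, where $q_h\le d$, or above $d+1$, where $q_h\ge d+1$. Hence $\chi_d[z]_j=\sigma_j$ in both cases, and $z$ has an onset.

**Step 3: the contradiction.** Let $w$ be supported in $J$ with size at most $e^W$. Apply (3) to the channel $f\circ q_h$, and use (4) together with $|J|\le5W$:
$$|\langle w,f[z]\rangle|\le e^{-8W}+n^3\operatorname{leak}(w)+80Wn^5e^{-2W}\le n^3\operatorname{leak}(w)+e^{-W}.$$
The order-$K$ predictor has leak at most $2n^{-7}$, so $z$ is predictable. For every test, the right-hand side is at most $(n^3+1)\gamma^2\le\gamma$. This contradicts Lemma 5. ∎

## 4 Discussion

**Role of complex numbers.** For fixed $\epsilon$ and fixed $0<\theta\le\frac12$, the best value of $\log\kappa_\epsilon$ grows with $L$ as follows.

| Embedding | Real eigenvalues | Phases at most $\theta$ |
|---|---|---|
| Linear, any width | $\Theta(L)$ | $\Theta(L)$ |
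| Continuous, fixed width below $1/(6\theta)$ | $\Theta(L)$ | $\Theta(L)$ |
| Continuous, fixed width above $C\theta^{-1}\log(1/\theta)$ | $\Theta(L)$ | $\Theta(\log L)$ |
| Continuous, width at least $\sqrt L\log L$ | $\Theta(\sqrt L)$ | $\Theta(\log L)$ |

The exponential penalty for real eigenvalues identified by Orvieto et al. (2024) thus survives every embedding of fixed width. The need to spread eigenvalues around the circle does not. Up to a logarithm, what matters is the product of embedding width and phase range.

**Complexity of the embedding.** The embedding of Theorem 2(b) has constant width, but for fixed $\theta$ and $\epsilon$ it has $O(L)$ pieces. This is nearly necessary: by Proposition 1, polynomial conditioning in $\mathbb S_\theta$ requires $\Omega(L/\log L)$ pieces at any width. Each channel has Lipschitz constant at most $2n^2R$, so no exponential factor has been moved into the embedding.

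**Finite accuracy.** Our embeddings depend on $\epsilon$. On inputs confined to one affine piece, they are as badly conditioned as a linear embedding. The results say that two inputs with nearly equal states must be $\epsilon$-close, which is what approximating a Lipschitz target requires.

## 5 Conclusion

Whether a diagonal recurrence stores real tokens stably depends on both its eigenvalues and its embedding. A dimension count forces exponential conditioning when width times phase range is small. Staggered staircases give polynomial conditioning once that product exceeds $C\log(1/\theta)$. For real eigenvalues, they attain the optimal order of $\log\kappa_\epsilon$ for every number of affine pieces.

**Future work.** A logarithmic gap remains for general continuous embeddings, both in the threshold of Theorem 2 and in Theorem 3(a). Our constants and the exponent $\theta^{-6}$ are far from practical. We bound the Lipschitz constant of the head but not its number of neurons, and we do not address whether training finds such embeddings.

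## Appendix

### A Related Works

**Dimension and bandwidth.** The count behind Theorem 2(a) is a finite, quantitative form of the obstruction studied in mean dimension theory (Gromov, 1999). Gutman & Tsukamoto (2020) embed minimal dynamical systems into band-limited signals when the bandwidth is large enough relative to the mean dimension. Their maps may depend on the entire orbit, and their result is qualitative. Our embedding sees one token at a time and must give polynomial separation.

**Memory and embeddings.** Charles et al. (2014) obtain stable memory from a non-linear *decoder*, assuming sparse inputs and eigenvalues spread over the circle. Our inputs are arbitrary, and the sparsity is created by the embedding. Piecewise affine embeddings of real features are used in practice (Gorishniy et al., 2022). Staggered families of intervals with disjoint gaps go back to Kolmogorov's superposition theorem and to Ostrand (1965).

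**Filters.** The isolator is a windowed form of Turán's lemma (see Nazarov, 1993). Predicting a finitely valued sequence from a gap in its spectrum is the idea behind Szegő's periodicity theorem (see Borichev et al., 2018). Chebyshev predictors are used for a similar purpose by Romanov & Ordentlich (2019).

### B Proofs for §3.3

*Proof of Lemma 4(i).* Translate so that $j=0$, and let $m=|S|$. For $i\in S$, put $\omega_i=\min\{\theta/(2m),\pi/(2|i|)\}$. Define
$$\tau_t=\prod_{i\in S}\frac{\sin(\omega_i(i-t))}{\sin(\omega_ii)},\qquad t\in\mathbb Z.$$
Then $\tau_0=1$ and $\tau$ vanishes on $S$. The element of $S$ with the $k$-th smallest modulus has $|i|\ge k/2$, so
$$|\sin(\omega_ii)|\ge\min\Big\{\frac{\theta|i|}{\pi m},1\Big\}\ge\frac{\theta k}{2\pi m}.$$
Expanding the sines gives $\tau_t=\sum_\nu c_\nu e^{\mathrm i\nu t}$ with $|\nu|\le\theta/2$ and
$$\sum_\nu|c_\nu|\le\frac{(2\pi m/\theta)^m}{m!}\le(18/\theta)^m\le e^{\theta W/20}.$$

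Next let $b=\lceil2\pi e/\theta\rceil$ and $l=\lfloor\theta W/18\rfloor$. Define a window $\varphi$ by
$$\hat\varphi(\omega)=Z\,\Big|\frac1b\sum_{t=0}^{b-1}e^{\mathrm it\omega}\Big|^{2l},$$
with $Z$ chosen so that $\varphi_0=1$. It is real and supported in $|t|\le l(b-1)\le W$. Since $\hat\varphi\ge0$, we have $|\varphi_t|\le1$, and so $Z=\sum_t\varphi_t\le2W+1$. For $\theta/2\le|\omega|\le\pi$, the average inside the modulus is at most $\pi/(b|\omega|)\le1/e$.

Take $w_t=\tau_t\varphi_t$, so that $\hat w(\omega)=\sum_\nu c_\nu\hat\varphi(\omega+\nu)$. Then
$$\operatorname{size}(w)\le(2W+1)e^{\theta W/20},\qquad\operatorname{leak}(w)\le(2W+1)e^{2+\theta W/20-\theta W/9}.$$
The assumption on $W$ gives $\theta W\ge1000\sqrt W$, hence $e^2(2W+1)\le e^{\theta W/90}$. Both bounds follow. ∎

*Proof of Lemma 4(ii).* Let $\mathsf T_{2k}$ be the Chebyshev polynomial of degree $2k$, and set
$$\hat w(\omega)=2\cos^{2k}(\theta/2)\;e^{\mathrm ik\omega}\;\mathsf T_{2k}\Big(\frac{\cos(\omega/2)}{\cos(\theta/2)}\Big).$$
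Since $\mathsf T_{2k}$ is even with leading coefficient $2^{2k-1}$, this is a real polynomial of degree $2k$ in $e^{\mathrm i\omega}$ whose first and last coefficients are $1$.

For $\theta\le|\omega|\le\pi$, the argument of $\mathsf T_{2k}$ lies in $[0,1]$. So the leak is at most $2\cos^{2k}(\theta/2)\le2e^{-\theta^2k/4}$. For $x\ge1$ we have $\mathsf T_{2k}(x)\le(x+\sqrt{x^2-1})^{2k}$. So the size is at most $2(1+\sin(\theta/2))^{2k}\le2e^{\theta k}$. ∎

*Proof of Lemma 5.* Draw the values $F(a)$ independently and uniformly from $[0,1]$. Say that $F$ *misses* $z$ if $|\langle w,F[z]\rangle|\le\gamma$ for every test $w$. A letter $a$ *occurs* at $j$ if its coordinate in $z_j$ is non-zero. The *core* of $z$ is $(z_1,\dots,z_{2K})$. Let $s$ be the number of distinct letters occurring in the core.

**Counting patterns.** Suppose two predictable patterns $z,z'$ agree on $2K$ consecutive indices, and let $j\in J$ be adjacent to that block. Apply the order-$K$ predictor supported on the block together with $j$. Its weight at $j$ is $1$, so $|f[z]_j-f[z']_j|<1$ for $f\in\{\mathrm{id},Q\}$. These entries are integers, so they are equal. The pair $(a-b,a^2-b^2)$ determines $\mathbf 1_a-\mathbf 1_b$, so $z_j=z_j'$.

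By induction in both directions, a predictable pattern is determined by its core. The number of predictable patterns with a given $s$ is therefore at most
$$(n+1)^s\big(s(s-1)+1\big)^{2K}\le\big((n+1)4^{2K}\big)^s\le e^{4Ks}. \tag{5}$$

Now fix a predictable pattern $z$ with an onset. We bound the probability of missing it in two ways.

**One condition from the onset.** Let $w$ be the order-$W$ predictor on $[-2W,0]$, and put $\xi=\sum_jw_jz_j$. Since $w_0=1$, the onset gives $\langle\chi_d,\xi\rangle=\pm1$. So some coordinate of $\xi$ has modulus at least $1/(n+1)$. Conditioning on all other labels, and using $\langle w,F[z]\rangle=\langle F,\xi\rangle$, we get
$$\Pr[F\text{ misses }z]\le2(n+1)\gamma\le e^{-300AK}. \tag{6}$$

**Many conditions from many letters.** Let $t=\lfloor s/(30A)\rfloor$, and suppose $t\ge1$. For each core letter $a$, choose a core index $j_a$ where it occurs, and let $a^*$ be the other letter occurring there. In the graph with edges $\{a,a^*\}$, every induced subgraph has at most as many edges as vertices, and so has a vertex of degree at most $2$. The graph is therefore $3$-colourable and has an independent set of size at least $s/3$.

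There are at most $2|J|\le10W$ occurrences of letters in all of $z$. Select the $t$ least frequent letters of the independent set. Together they occur on a set $S\subset J$ with
$$|S|\le\frac{t}{s/3}\cdot10W\le\frac WA .$$

For each selected $a$, let $w^a$ be the isolator with parameter $W$ that is centred at $j_a$ and vanishes on $S\setminus\{j_a\}$. It is a test because $2K\le W$. Since $a^*$ is not selected,
$$\langle w^a,F[z]\rangle=\pm F(a)+(\text{a function of the unselected labels}).$$
Given the unselected labels, missing $z$ confines each of $t$ independent labels to an interval of length $2\gamma$. Hence
$$\Pr[F\text{ misses }z]\le(2\gamma)^t\le e^{-300AKt}. \tag{7}$$

**Union bound.** We have $\max(1,t)\ge(t+1)/2\ge(s+1)/(60A)$. So (6) and (7) bound the probability of missing $z$ by $e^{-5K(s+1)}$. By (5), the probability that $F$ misses some predictable pattern with an onset is at most
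$$\sum_{s\ge0}e^{4Ks}e^{-5K(s+1)}<1.\qquad∎$$
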